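# Unbiased Multilevel Monte-Carlo and small ball estimates for the nonlinear Initial Margin equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the Initial Margin is computed on the hedge that is actually held, the price of a claim solves a backward stochastic differential equation with the non-smooth driver $|AZ|$. We construct an unbiased estimator of this price with finite variance and finite expected cost. The mean-squared error $\epsilon^2$ is therefore reached with the optimal complexity $\mathcal O(\epsilon^{-2})$, against $\mathcal O(\epsilon^{-2-\delta})$ for multilevel Picard methods. The result holds in multi-asset Black–Scholes models, for any maturity and any Borel payoff of polynomial growth that generates a margin. No assumption is made on the law of the delta near zero, and the constants are uniform in the dimension when the Hilbert–Schmidt norm of $A$ is bounded. The proof rests on a new dimension-free small ball estimate for solutions of parabolic inequalities.

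## 1 Introduction

Valuation adjustments make the price of a derivative depend on its own future sensitivities. The Initial Margin (IM) is a basic example. A clearing house sets it according to the Conditional Value-at-Risk of the position over a liquidation period $\Delta$, and the cost of funding this deposit changes both the price and the hedge.

Agarwal et al. [ADG⁺19] approximate the resulting equation, for small $\Delta$, by a nonlinear Backward Stochastic Differential Equation (BSDE). In a Black–Scholes model driven by a $d$-dimensional risk-neutral Brownian motion $W$, and in discounted units, we write it as

$$V_t=\Phi(W_T)+\int_t^T \mathbf 1_{s\le \tilde T}\,|AZ_s|\,\mathrm ds-\int_t^T Z_s\cdot \mathrm dW_s,\qquad \tilde T:=T-\Delta>0. \tag{1.1}$$

For the IM, $A=\kappa I_d$, where $\kappa$ is the product of a funding spread, a Gaussian CVaR constant and $\sqrt\Delta$. We allow any $d\times d$ matrix $A$. As in [BDGZ20, (3.5)], margin is charged up to $\tilde T$. The same driver describes valuation under drift uncertainty [CE02].

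Bourgey, De Marco, Gobet and Zhou [BDGZ20] study the linearised problem, in which $Z$ is replaced inside the driver by a given reference delta. The price is then a single nested expectation. They prove that antithetic Multilevel Monte-Carlo (MLMC, [Gil08]) computes it with complexity $\mathcal O(\epsilon^{-2})$, provided that the reference delta satisfies a polynomial small ball estimate around zero. They verify this estimate for a one-asset butterfly option by explicit computations, and expect that other payoffs can be treated.

Two questions remain. Can the Monte-Carlo rate be kept without linearising, when the nesting has infinite depth? Can it be kept for an arbitrary payoff, when nothing explicit is known about the zeros of the delta? Our main result (Theorem 2.6) answers both positively: *the solution $V_0$ of (1.1) has an unbiased estimator with finite variance and finite expected cost.*

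In the existing literature, the reference result for gradient-dependent Lipschitz drivers on arbitrary horizons is due to Hutzenthaler, Jentzen and Kruse [HJK22]. Their multilevel Picard scheme has complexity $\mathcal O(\epsilon^{-2-\delta})$ for every $\delta>0$ and Lipschitz payoffs. It covers more drivers than ours. For $|Az|$, their polynomial dependence on $d$ requires a bound on $\sum_i|Ae_i|$, which dominates the Hilbert–Schmidt norm used here. Tractability in the dimension is further studied in [Pol27]. Branching diffusions [HOT⁺19] give unbiased estimators, for polynomial drivers and under a smallness condition.

At a fixed depth of nesting, the rate $\epsilon^{-2}$ is known for smooth outer functions [SW23], and for kinks under small ball assumptions [GG19, BDGZ20, HS23]. For general black-box problems with a convex outer function it can fail, even with adaptive sampling [Ngu27]. We know of no earlier result giving this rate, uniformly in the dimension, for a BSDE with a kinked driver.

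Our estimator is a multilevel policy iteration based on $|z|=\max_{|b|\le1}b\cdot z$. For one step of nesting, this representation is the lower bound of [BDGZ20, Lemma 2.10]. Several other ingredients are borrowed:

- the recursion over all previous levels and the time sampling come from [HJK22];
- the random level comes from [RG15], and the vector median from [NY83];
- pilot samples near a kink appear in [GH19] and, together with dyadic localisation, in [Ngu27].

We combine them so that the variance is bounded for every payoff. The zeros of the delta then affect only the cost.

To control the cost we prove a small ball estimate for the *nonlinear* delta (Theorem 2.8). This function solves a parabolic equation with a merely bounded drift, so analyticity is not available. Frequency methods apply to such equations [Poo96, HJ24], and Remez inequalities are known for rough elliptic ones [LM18], but the resulting measure estimates depend on the dimension. We remove that dependence by a new inequality for caloric polynomials (Proposition 3.4), whose right-hand side telescopes along Brownian paths.

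The paper is organized as follows. Section 2 defines the estimator, states the results, and proves the bias, variance and cost estimates. Section 3 proves the small ball estimate. Two standard arguments are postponed to the Appendix.

**Notations.** $|\cdot|$ is the Euclidean or Hilbert–Schmidt norm. $Y$ is a standard Gaussian vector in $\mathbb R^d$, $\gamma$ is its law, and $\|\cdot\|$ is the norm of $L^2(\gamma)$. Points of space-time are written $p=(t,x)$. Under $\mathbb P_p$ we set $X_s=(s,x+W_s-W_t)$, and we omit the subscript when $p=0$. A function is *caloric* if it is annihilated by $\mathcal L=\partial_t+\frac12\sum_i\partial_{ii}$. We set $T_i=\tilde T+i\Delta/4$ for $i=1,2,3$. Positive constants $c,C,C_0,C_1,\dots$ depend only on $T$, $\Delta$ and the number $\Lambda$ below. Any further dependence is shown by a subscript, as in $C_d$.

## 2 Theoretical methodology

**Assumption 2.1.** *We have $|A|\le\Lambda$. The payoff $\Phi$ is Borel and $|\Phi|\le\Psi(T,\cdot)$, where $\Psi$ is a known finite convex combination of functions $\exp(\sigma\cdot x-|\sigma|^2t/2)$ with $|\sigma|\le\Lambda$.*

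Since (1.1) is positively homogeneous, this covers, after scaling, every payoff of polynomial growth in the asset prices. We will use

$$\mathcal L\Psi=0,\qquad |\nabla\log\Psi|\le\Lambda,\qquad \mathbb E_p[\Psi(X_s)^4]\le C\Psi(p)^4 .$$

The margin delta of the linear price is

$$w_0(p)=\mathbb E[F(p)],\qquad F(p):=\Phi(x+\sqrt{T-t}\,Y)\,\frac{AY}{\sqrt{T-t}} .$$

**Assumption 2.2** (The margin is not identically zero). $\ \mathfrak m:=\mathbb E|w_0(X_{T_2})|^2>0$.

If $\mathfrak m=0$, then $w_0$ vanishes up to time $T_2$, no margin is posted, and $V_0=\mathbb E[\Phi(W_T)]$. For invertible $A$, this happens only when $\Phi$ is a.e. constant.

Define

$$\mathcal Kh(p)=\int_t^{t\vee\tilde T}\mathbb E_p\Big[h(X_s)\frac{A(W_s-W_t)}{s-t}\Big]\mathrm ds .$$

The next lemma, proved in Appendix A.1, identifies $AZ_t=w(X_t)$.

**Lemma 2.3.** *Under Assumption 2.1, the equation $w=w_0+\mathcal K|w|$ has a unique solution on $[0,T_3]\times\mathbb R^d$ with $w/\Psi$ bounded. For every $q<\infty$ it lies in $W^{1,2}_{q,\mathrm{loc}}$, with local norms growing at most exponentially in $x$. Moreover,*

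$$|w|\le C\Psi,\qquad |\nabla w|\le C_d\Psi,\qquad |\mathcal Lw|\le\Lambda|\nabla w|\quad\text{a.e.}, \tag{2.1}$$

$$V_0=\mathbb E[\Phi(W_T)]+\int_0^{\tilde T}\mathbb E|w(X_s)|\,\mathrm ds. \tag{2.2}$$

### 2.1 Multilevel Monte-Carlo estimator

Let $\beta=1/16$. Let $\xi$ be independent of $Y$, with density $\chi(s)=(1-\beta)\tilde T^{\beta-1}s^{-\beta}$ on $(0,\tilde T)$. A *jump* from $p$ has endpoint and weight

$$p'=(t+\xi,\,x+\sqrt\xi\,Y),\qquad \Gamma=\frac{AY}{\sqrt\xi\,\chi(\xi)} .$$

The jump is killed if $t+\xi\ge\tilde T$, and any term evaluated at its endpoint is then zero. Thus $\mathcal Kh(p)=\mathbb E[\Gamma h(p')]$.

Set $\mathcal Qh(p)=\mathbb E[|\Gamma|^2h(p')]$ and, for a parameter $\lambda\ge1$,

$$\rho(p)=\lambda e^{\lambda(\tilde T-t)}\Psi(p).$$

Since $\mathbb E|AY|^4\le3\Lambda^4$, the Cauchy–Schwarz inequality gives $\mathcal Q\rho^2\le C\rho^2\int_0^\infty s^{\beta-1}e^{-2\lambda s}\mathrm ds$. Hence, with $\eta=C\lambda^{-\beta}$,

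$$\mathcal Q\rho^2\le\eta\rho^2,\qquad |\mathcal Kh|\le\sqrt\eta\,\rho\,\sup|h/\rho| . \tag{2.3}$$

To define the *median* of finitely many vectors, attach to each of them the smallest closed ball centred at it that contains more than half of the vectors. The median is the first vector whose ball has minimal radius. Let $\ell_k=5+\lceil2\log_2(k+1)\rceil$, and let $\mathrm{Av}_N[\cdot]$ denote an average of $N$ independent copies.

We define four random procedures at points $p$ with $t<\tilde T$. **Every call uses fresh randomness.** Start with $\hat b_0=0$ and $\hat w_0=F$. For $k\ge1$, proceed as follows.

1. **Control.** Let $\tilde w$ be the median of $\ell_k$ calls to $\hat w_{k-1}(p)$. Return $\hat b_k(p)=\tilde w/|\tilde w|$ if $|\tilde w|>25\cdot2^{-k}\rho(p)$, and $\hat b_k(p)=0$ otherwise.

2. **Residual.** Call the pilot $\hat w_{\lfloor k/2\rfloor}(p)$. Set $\pi=1$ if its norm is at most $2\cdot2^{-k/4}\rho(p)$, and $\pi=2^{-k/2}$ otherwise. With probability $\pi$, declare the call *active* and return
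$$\hat R_k(p)=\pi^{-1}\big(\hat b_k(p)-\hat b_{k-1}(p)\big)\cdot\hat w_{k-1}(p).$$
Otherwise return $\hat R_k(p)=0$.

3. **Level increment.** Draw a jump from $p$ and return
$$\hat\delta_k(p)=\hat R_k(p)+\big(\hat b_k(p)\cdot\Gamma\big)\,\hat\delta_k(p').$$
Here $\hat\delta_k(p')$ is computed first, and $\hat b_k(p)$ is called only if $\hat\delta_k(p')\ne0$.

4. **Delta.** Return
$$\hat w_k(p)=\mathrm{Av}_{4^k}[F(p)]+\sum_{j=1}^k\mathrm{Av}_{4^{k-j}}\big[\Gamma\,\hat\delta_j(p')\big].$$

A chain of jumps is a.s. killed after finitely many steps, so every call terminates.

Finally, let $U$ be uniform on $(0,\tilde T)$, and let $\mathbb P(K=k)=3\cdot4^{-k}$ for $k\ge1$, with $U,K,W$ independent. The estimator of the price is

$$\hat V=\Phi(W_T)+\frac{\tilde T}{3}\,4^K\,\hat\delta_K(U,W_U). \tag{2.4}$$

**Proposition 2.4** (Bias and variance estimates). *Under Assumption 2.1, there is $\lambda$, depending only on $T,\Delta,\Lambda$, such that for all $k\ge0$, at every point with $t<\tilde T$,*

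$$\mathbb E|\hat w_k-w|^2\le4^{-k}\rho^2, \tag{2.5}$$

$$\Big||w|-\sum_{j=1}^k\mathbb E\hat\delta_j\Big|\le C2^{-k}\rho,\qquad \sum_{j=1}^k4^j\,\mathbb E\hat\delta_j^2\le C\rho^2. \tag{2.6}$$

We fix this $\lambda$. One unit of cost is one evaluation of $\Phi$ or $\Psi$, one random scalar or Gaussian vector, one product by $A$, or one elementary operation on scalars or $d$-vectors.

**Proposition 2.5** (Cost estimate). *Under Assumptions 2.1 and 2.2, the expected cost of $\hat V$ is at most*

$$\mathbf C(\mathfrak m):=\exp\Big(C\big[\log(e+1/\mathfrak m)\big]^{54/55}\Big).$$

**Theorem 2.6.** *Let Assumptions 2.1 and 2.2 hold. Then*

$$\mathbb E\hat V=V_0,\qquad \mathbf{Var}(\hat V)\le C,\qquad \mathbb E[\mathrm{cost}(\hat V)]\le\mathbf C(\mathfrak m).$$

*Consequently, for every $\epsilon\in(0,1)$, an average of independent copies of $\hat V$ has mean-squared error at most $\epsilon^2$ and expected cost at most $C\,\mathbf C(\mathfrak m)\,\epsilon^{-2}$. The constants do not depend on $d$ or $\Phi$.*

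The algorithm does not need to know $\mathfrak m$, and $\mathbf C(\mathfrak m)$ grows more slowly than any power of $1/\mathfrak m$. For example, if $\mathfrak m$ is polynomially small in $d$, the cost is $d^{o(1)}\epsilon^{-2}$ units. No smallness condition is imposed on $T$ or $\Lambda$.

*Proof of Theorem 2.6.* By the second estimate in (2.6),

$$\mathbb E\hat V^2\le2\,\mathbb E[\Phi(W_T)^2]+\tfrac23\tilde T^2\sum_{k\ge1}4^k\,\mathbb E[\hat\delta_k(X_U)^2]\le C.$$

Hence $\mathbb E\hat V=\mathbb E[\Phi(W_T)]+\tilde T\sum_k\mathbb E[\hat\delta_k(X_U)]$. This equals $V_0$ by the first estimate in (2.6) and by (2.2). The cost is given by Proposition 2.5. □

The rate cannot be improved, as the next proposition shows. It is proved in Appendix A.2.

**Proposition 2.7** (Lower bound). *Fix $d=1$ and $A\ne0$. There is $\mathfrak m_0>0$ with the following property. Suppose that a randomized algorithm accesses $\Phi$ by point evaluations, and has mean-squared error at most $\epsilon^2$ for all Borel $|\Phi|\le1$ with $\mathfrak m\ge\mathfrak m_0$. Then, for small $\epsilon$, its worst-case expected number of evaluations is at least $c\epsilon^{-2}$.*

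### 2.2 Small ball estimate around the singularity

For $t\le T_1$, define

$$M(p)=\mathbb E_p|w(X_{T_2})|^2,\qquad D(p)=C_0+\log\frac{\Psi(p)^2}{M(p)} .$$

Since $w=w_0$ after $\tilde T$, we have $M(0)=\mathfrak m$. Thus $0<M\le C\Psi^2$, and we choose $C_0$ so that $D\ge1$. Note that $D(0)=C_0+\log(1/\mathfrak m)$.

**Theorem 2.8.** *Let Assumptions 2.1 and 2.2 hold. For every $p$ with $t\le\tilde T$, every $y\ge0$ and every integer $n\ge1$,*

$$\mathbb P_p\Big(\sup_{t\le s\le\tilde T}D(X_s)\ge y\Big)\le e^{D(p)-cy}, \tag{2.7}$$

$$\int_t^{\tilde T}\mathbb P_p\big(|w(X_s)|\le e^{-y}\Psi(X_s)\big)\,\mathrm ds\le Cn^3e^{-cy/n^{7/4}}+Ce^{D(p)-cn}. \tag{2.8}$$

*In particular, for $p=0$ the left-hand side of (2.8) is at most $C\mathfrak m^{-1}\exp(-cy^{4/11})$.*

The proof uses only (2.1) and the regularity in Lemma 2.3. It therefore applies to other vector-valued solutions of the same differential inequality.

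The decay obtained is weaker than the polynomial decay assumed in [BDGZ20]. What makes it sufficient is the exponent $7/4$. Roughly, where $D\le n$ only $L\approx n^{7/4}$ levels are expensive, and they generate a recursion of cost $\exp(CL^{6/11})$. Since $\frac74\cdot\frac6{11}<1$, this is integrable against the tail (2.7).

### 2.3 Proof of the bias and variance estimates in Proposition 2.4

In this proof $C$ does not depend on $\lambda$. Take $\lambda$ so large that $\eta\le1/4$, that $|w|\le\rho/2$, and that (2.5) holds for $k=0$.

Let $b_k=\mathbb E\hat b_k$, so that $|b_k|\le1$. By (2.3), there is a unique $w_k$, with $w_k/\rho$ bounded, such that

$$w_k=w_0+\mathcal Kh_k,\qquad h_k:=b_k\cdot w_k .$$

We argue by induction. Fix $k\ge1$, and assume that (2.5) and the identity $\mathbb E\hat w_j=w_j$ hold at all indices $j<k$.

▷ **The median.** Fix $p$, and put $\varepsilon=2^{-k}\rho$ and $z_k=|w|/\varepsilon$. If more than half of some vectors lie within distance $s$ of $w$, their median lies within $3s$ of $w$. Indeed, its ball has radius at most $2s$ and contains one of them.

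By (2.5), a call to $\hat w_{k-1}$ has error larger than $8y\varepsilon$ with probability at most $(4y)^{-2}$. A union bound over the subsets of at least half of the calls gives

$$\mathbb P(|\tilde w-w|>24y\varepsilon)\le(2y)^{-\ell_k},\qquad y\ge1. \tag{2.9}$$

Since $\ell_k\ge5$, it follows that $\mathbb E|\tilde w-w|^4\le C\varepsilon^4$.

▷ **The residual.** Let $G=(\hat b_k-\hat b_{k-1})\cdot\hat w_{k-1}$.

Suppose first that $z_k\le1$. By (2.9) at levels $k$ and $k-1$, each of $\hat b_k,\hat b_{k-1}$ is nonzero with probability at most $k^{-2}$. Also $\mathbb E|\hat w_{k-1}|^2\le9\varepsilon^2$. By independence, $\mathbb EG^2\le Ck^{-2}\varepsilon^2$.

Suppose next that $z_k>1$, which forces $k\ge2$. Let $\mathbf u=w/|w|$. Whether or not the threshold is passed,
$$|\hat b_k-\mathbf u|\le C\,\frac{|\tilde w-w|+\varepsilon}{|w|}.$$
The same holds at level $k-1$, so $\mathbb E|\hat b_j-\mathbf u|^4\le Cz_k^{-4}$ for $j=k-1,k$. Since $|\hat b_j|\in\{0,1\}$, we have $0\le1-\mathbf u\cdot\hat b_j\le|\hat b_j-\mathbf u|^2$. The decomposition

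$$G=|w|\big[(1-\mathbf u\cdot\hat b_{k-1})-(1-\mathbf u\cdot\hat b_k)\big]+(\hat b_k-\hat b_{k-1})\cdot(\hat w_{k-1}-w)$$

then gives $\mathbb EG^2\le Cz_k^{-2}\varepsilon^2$. In both cases we also obtain

$$0\le|w|-b_k\cdot w\le C2^{-k}\rho. \tag{2.10}$$

The error of the pilot exceeds $2^{-k/4}\rho$ with probability at most $2\cdot2^{-k/2}$. If $|w|\le2^{-k/4}\rho$, this gives $\mathbb E\pi^{-1}\le3$. Otherwise $\pi^{-1}\le2^{k/2}\le z_k$. As $\mathbb E\hat R_k^2=\mathbb E[\pi^{-1}]\,\mathbb EG^2$,

$$4^k\,\mathbb E\hat R_k^2\le C\rho^2\big(k^{-2}+z_k^{-1}\mathbf 1_{z_k>1}\big).$$

The same bound holds at every level $j\le k$. Since $z_{j+1}=2z_j$, summation yields

$$\sum_{j=1}^k4^j\,\mathbb E\hat R_j^2\le C\rho^2, \tag{2.11}$$

however small $|w|$ is. The pilot bound also shows that

$$\mathbb P(\hat R_k(p)\text{ is active})\le\phi_k(p):=\mathbf 1_{|w(p)|\le3\cdot2^{-k/4}\rho(p)}+3\cdot2^{-k/2}. \tag{2.12}$$

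▷ **The increment.** Let $p_0=p,p_1,\dots$ be the chain of jumps, with weights $\Gamma_1,\Gamma_2,\dots$ For $j\le k$,

$$\hat\delta_j(p)=\sum_{n\ge0}\hat R_j(p_n)\prod_{i<n}\hat b_j(p_i)\cdot\Gamma_{i+1}.$$

We use $(\sum_nx_n)^2\le\sum_n2^{n+1}x_n^2$, then (2.11) and (2.3):

$$\sum_{j=1}^k4^j\,\mathbb E\hat\delta_j^2\le C\sum_{n\ge0}2^{n+1}\mathcal Q^n\rho^2\le C\rho^2.$$

Taking expectations in the series gives

$$\mathbb E\hat\delta_j=\sum_{n\ge0}(b_j\cdot\mathcal K)^n\big[(b_j-b_{j-1})\cdot w_{j-1}\big]=h_j-h_{j-1}.$$

The last equality holds because $h_j-h_{j-1}=(b_j-b_{j-1})\cdot w_{j-1}+b_j\cdot\mathcal K(h_j-h_{j-1})$. As $h_0=0$, we get $\sum_{j\le k}\mathbb E\hat\delta_j=h_k$ and $\mathbb E\hat w_k=w_k$.

▷ **Closing the induction.** We have
$$|w|-h_k=(|w|-b_k\cdot w)+b_k\cdot\mathcal K(|w|-h_k).$$
By (2.10) and (2.3), $\big||w|-h_k\big|\le C2^{-k}\rho$, which completes (2.6). Applying $\mathcal K$ gives $|w-w_k|\le C\sqrt\eta\,2^{-k}\rho$. Finally, by independence,

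$$\mathbb E|\hat w_k-w_k|^2\le4^{-k}\Big(C\Psi^2+\mathcal Q\sum_{j=1}^k4^j\,\mathbb E\hat\delta_j^2\Big)\le C(\lambda^{-2}+\eta)\,4^{-k}\rho^2 .$$

None of the constants depends on $k$. One sufficiently large $\lambda$ therefore gives (2.5) at every level. □

### 2.4 Proof of the cost estimate in Proposition 2.5

▷ **A recursion for the cost.** Let
$$\mathcal Gh(p)=\int_t^{\tilde T}(s-t)^{-\beta}\,\mathbb E_ph(X_s)\,\mathrm ds .$$
On $(0,\tilde T)$, the $n$-fold convolution of $\chi$ equals $C^ns^{n(1-\beta)-1}$ divided by Euler's Gamma function at $n(1-\beta)$. These convolutions sum to at most $Cs^{-\beta}$. Hence $\sum_{n\ge1}\mathbb Eh(p_n)\le C\mathcal Gh(p)$ for $h\ge0$.

Put $\mathbf c_k(p)=\max_{j\le k}4^{-j}\,\mathbb E[\mathrm{cost}(\hat w_j(p))]\ge1$. A call to $\hat b_k$ has expected cost at most $C\ell_k4^k\mathbf c_{k-1}$. By (2.12) and $\phi_k\ge2^{-k}$, a call to $\hat R_k$, together with its pilot and one jump, has expected cost at most $C\ell_k4^k\phi_k\mathbf c_{k-1}$.

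In procedure 3, $\hat b_k(p)$ is called only if some later residual in the chain is active. This has probability at most $C\mathcal G\phi_k(p)$. With $\psi_k:=\ell_k(\phi_k+\mathcal G\phi_k)$, we obtain

$$\mathbb E[\mathrm{cost}(\hat\delta_k(p))]\le C4^k\sum_{n\ge0}\mathbb E\big[(\psi_k\mathbf c_{k-1})(p_n)\big],$$

and therefore

$$\mathbf c_k\le C+C\sum_{j=1}^k\mathcal G[\psi_j\mathbf c_{j-1}]. \tag{2.13}$$

The density of $U$ is at most $2\chi$. So the expected cost of $\hat V$ is bounded, up to a constant, by the right-hand side of (2.13) with $p=0$ and $k=\infty$.

▷ **Use of the small ball estimate.** For $f\ge0$ write
$$[f](p)=\Big(\int_t^{\tilde T}\mathbb E_p\big[f(X_s)^{6/5}\big]\mathrm ds\Big)^{5/6}.$$
Apply Hölder's inequality with exponents $12$, $12$ and $6/5$. Since $12\beta<1$ and $\psi_j\le C\ell_j$,

$$\mathcal G[\psi_jf](p)\le C\Big(\int_t^{\tilde T}\mathbb E_p\big[\psi_j(X_s)^{12}\big]\mathrm ds\Big)^{1/12}[f](p)\le C\ell_j\Big(\int_t^{\tilde T}\mathbb E_p\phi_j(X_s)\,\mathrm ds\Big)^{1/12}[f](p).$$

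In the second step, the term $\mathcal G\phi_j$ is handled by the Markov property and Fubini's theorem.

We apply (2.8) with $y=(\frac j4\log2-C)_+$ and $n=\lceil j^{9/16}\rceil$. The last integral is at most
$$Cj^2e^{-cj^{1/64}}+Ce^{D(p)-cj^{9/16}},$$
and it is always at most $C$. Consequently the $j$-th term of (2.13) is at most $\theta_j(D(p))\,[\mathbf c_{j-1}](p)$, where

$$\theta_j(\nu)=C\big(j^{-2}+\ell_j\mathbf 1_{j\le C\nu^{16/9}}\big).$$

Each $\theta_j$ is nondecreasing, and $\sum_j\theta_j(\nu)\le C\nu^{9/5}$ for $\nu\ge1$.

▷ **Summation over decreasing levels.** We iterate (2.13), using Minkowski's inequality for $[\cdot]$ and the Markov property. The expected cost of $\hat V$ is at most

$$C\sum_{n\ge0}\ \sum_{j_1>\dots>j_n\ge1}\Big(\mathbb E\int_{0=s_0<s_1<\dots<s_n<\tilde T}\ \prod_{i=1}^n\theta_{j_i}\big(D(X_{s_{i-1}})\big)^{6/5}\,\mathrm ds_1\cdots\mathrm ds_n\Big)^{5/6}.$$

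Let $D^*=\lceil\sup_{s\le\tilde T}D(X_s)\rceil$, and split the expectation according to the value $\nu$ of $D^*$. The ordering of the times gives a factor $(\tilde T^n/n!)^{5/6}$. The strict ordering of the levels gives a further factor $1/n!$. The sum is thus at most

$$C\sum_{\nu\ge1}\mathbb P(D^*=\nu)^{5/6}\sum_{n\ge0}\frac{(C\nu^{9/5})^n}{(n!)^{11/6}}\le C\sum_{\nu\ge1}\mathbb P(D^*=\nu)^{5/6}\exp\big(C\nu^{54/55}\big).$$

Here we used $\sum_nx^n/(n!)^{q}\le\exp(qx^{1/q})$ for $q\ge1$. By (2.7), $\mathbb P(D^*=\nu)\le1\wedge Ce^{D(0)-c\nu}$. The last series is therefore at most $\exp(CD(0)^{54/55})$. □

## 3 Small ball estimate for the nonlinear delta

### 3.1 Technical results required in the proof of Theorem 2.8

The first lemma is a variant of Hamilton's gradient estimate [Ham93].

**Lemma 3.1.** *Estimate (2.7) holds, and $\mathbb E_p[D(X_s)^2]\le CD(p)^2$ for $t\le s\le T_1$.*

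*Proof.* Let $\mathbb E^*$ be the expectation weighted by $|w(T_2,x+\sqrt{T_2-t}\,Y)|^2/M(p)$. Then $\nabla\log M=\mathbb E^*Y/\sqrt{T_2-t}$. For $\zeta\in\mathbb R^d$, the inequalities of Jensen and Cauchy–Schwarz give

$$e^{\zeta\cdot\mathbb E^*Y}\le\mathbb E^*e^{\zeta\cdot Y}\le C\Psi^2M^{-1}e^{|\zeta|^2}.$$

Taking $\zeta=\frac12\mathbb E^*Y$ yields $|\nabla\log M|^2\le CD$. Since $M$ and $\Psi$ are caloric, $\mathcal LD=\frac12|\nabla\log M|^2-|\nabla\log\Psi|^2$. Hence $|\nabla D|^2+|\mathcal LD|\le CD$.

By Itô's formula, $e^{-Cs}D(X_s)^2$ and $\exp(e^{-Cs}D(X_s))$ are nonnegative supermartingales for $C$ large. Both claims follow. □

To keep all logarithms finite, fix $\omega\in(0,1)$ and set $v=(w,\omega\Psi)$. This function satisfies (2.1) with constants independent of $\omega$, and $|v|\ge\omega\Psi$.

For a vector-valued function $f$, define its rescaling, height and frequency at $p$ by

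$$f_{p,r}(y)=f(t+r^2,x+ry),\qquad H^f_p(r)=\|f_{p,r}\|,\qquad N^f_p(r)=\frac{\|\nabla f_{p,r}\|^2}{\|f_{p,r}\|^2}.$$

We omit $f$ when $f=v$, and omit $p$ when it is fixed.

Let $\mathcal N=y\cdot\nabla-\sum_i\partial_{ii}$ be the number operator on $L^2(\gamma)$. Its eigenspace for the eigenvalue $k$ is spanned by the Hermite polynomials $\mathrm{He}_\mu$ with $|\mu|=k$, and $\Pi_k$ denotes the projection on it. The chain rule and (2.1) give

$$r\partial_rv_r=\mathcal Nv_r+\mathsf e_r,\qquad \mathsf e_r=2r^2(\mathcal Lv)_r,\qquad \|\mathsf e_r\|\le2\Lambda r\sqrt{N(r)}\,H(r). \tag{3.1}$$

By Lemma 2.3, the map $r\mapsto v_r$ is locally $H^1$ with values in $L^2(\gamma)$, and locally $L^2$ with values in the domain of $\mathcal N$. This justifies the differentiations below.

The next lemma is Poon's monotonicity argument [Poo96]. Set $r_0=\frac12(1\wedge\sqrt\Delta)$.

**Lemma 3.2.** *Let $t\le T_1$. The function $\tilde N(r)=e^{\Lambda^2r^2}N_p(r)$ is nondecreasing and, for $0<r\le r_0$,*

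$$|r\partial_r\log H-N|\le2\Lambda r\sqrt N,\qquad \tilde N(r)\le C_1D(p),\qquad r^{C_1D(p)}\le\frac{H_p(r)}{\Psi(p)}\le C. \tag{3.2}$$

*Proof.* Let $R_i=\sqrt{T_i-t}$. On $(0,R_3]$, the first estimate follows from (3.1), and the bound $H\le C\Psi(p)$ from (2.1). Moreover,

$$H^2\,r\partial_rN=2\|(\mathcal N-N)v_r\|^2+2\langle(\mathcal N-N)v_r,\mathsf e_r\rangle\ge-\tfrac12\|\mathsf e_r\|^2\ge-2\Lambda^2r^2NH^2,$$

which is the monotonicity.

On $[R_2,R_3]$ we have $r\partial_r\log H\ge N/2-C\ge c\tilde N(R_2)-C$. Also $\log(R_3/R_2)\ge c$ and $H(R_2)^2\ge M(p)\ge e^{-D(p)}\Psi(p)^2$. Integration gives $\tilde N(R_2)\le CD(p)$.

Hence $r\partial_r\log H\le CD(p)$ on $(0,R_2]$. Integrating from $r$ to $R_2$ gives the lower bound on $H$, since $r\le1/2$. □

Approximation by a homogeneous caloric polynomial, on scales where the frequency is almost constant, is a known tool; see [HJ24]. We need one polynomial that works at all small scales.

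**Lemma 3.3.** *Let $t\le T_1$, let $n\ge C_1D(p)$ be an integer, and set $r_2=r_0/\sqrt n$. There is a caloric polynomial $P$, of degree at most $n$ in $x$, such that $P(p)=v(p)$ and*

$$\|v_{p,r}-P_{p,r}\|\le Cn\sqrt r\,H_p(r),\qquad 0<r\le r_2 .$$

*Proof.* Put $\tilde H(r)=H(r_2)\exp\big(-\int_r^{r_2}\tilde N(s)\,\mathrm ds/s\big)$. By (3.2),
$$|r\partial_r\log(H/\tilde H)|\le C(r\sqrt n+r^2n),$$
so $c\le H/\tilde H\le C$ on $(0,r_2]$. In addition, $\log\tilde H$ is a convex function of $\log r$, with slopes in $[0,n]$.

For $1\le k\le n$, let $s_k\in(0,r_2]$ minimise $s^{1/2-k}\tilde H(s)$. It exists because $H\ge\omega\Psi(p)$. Set $P_k=s_k^{-k}\Pi_kv_{s_k}$. Set also $s_0=0$ and $P_0=v(p)$.

By convexity, $s^{1/2-k}\tilde H(s)\le r^{1/2-k}\tilde H(r)$ for all $s$ between $s_k$ and $r$. By (3.1), $\partial_s(s^{-k}\Pi_kv_s)=s^{-k-1}\Pi_k\mathsf e_s$. Hence, for $0\le k\le n$,

$$\|\Pi_kv_r-r^kP_k\|\le C\sqrt n\,r^k\Big|\int_{s_k}^rs^{1/2-k}\tilde H(s)\frac{\mathrm ds}{\sqrt s}\Big|\le C\sqrt{nr}\,H(r).$$

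For the degrees above $n$, we use variation of constants from $r_2$ and the bound $\tilde H(s)\le(s/r)^n\tilde H(r)$ for $s\ge r$:

$$\|\Pi_{>n}v_r\|\le\Big(\frac r{r_2}\Big)^{n+1}H(r_2)+C\sqrt n\int_r^{r_2}\Big(\frac rs\Big)^{n+1}\tilde H(s)\,\mathrm ds\le C\Big(\frac r{r_2}+\sqrt n\,r\log\frac{r_2}r\Big)H(r).$$

This is also at most $C\sqrt{nr}\,H(r)$. The formula $P_{p,r}=\sum_{k\le n}r^kP_k$ defines a caloric polynomial. Summing the squares of the $n+2$ orthogonal errors concludes the proof. □

We now come to the main step. Given an integer $n\ge1$, set

$$\alpha=n^{-1/4},\qquad a=c_0n^{-3/4},\qquad r'=r\sqrt{1+\alpha},\qquad p^r=(t+\alpha r^2,\,x+\sqrt\alpha\,rY),$$

where $c_0\le1/20$ is a universal constant chosen below. Define

$$I^f_p(r)=\mathbb E\log H^f_{p^r}(r)-\log H^f_p(r).$$

This is the mean change of the log-height at scale $r$ when the centre follows a Brownian motion for a time $\alpha r^2$. By addition of independent Gaussians and Jensen's inequality,

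$$\mathbb E\big[H^f_{p^r}(r)^2\big]=H^f_p(r')^2,\qquad I^f_p(r)\le\log\frac{H^f_p(r')}{H^f_p(r)}. \tag{3.3}$$

We use the Carbery–Wright inequality [CW01, Theorem 8] in the following form. There is a universal constant $C$ such that every nonzero real polynomial $g$ on $\mathbb R^d$ of degree at most $k\ge1$ satisfies

$$\mathbb P\big(|g(Y)|\le s\,\mathbb E|g(Y)|\big)\le Cks^{1/k},\qquad s>0. \tag{3.4}$$

**Proposition 3.4.** *If $c_0$ is small enough, every vector-valued caloric polynomial $P$ of degree at most $n$ in $x$, with $P(p)\ne0$, satisfies*

$$a^2J\le\int_0^\infty I^P_p(r)\,\frac{\mathrm dr}{r^{1+a}},\qquad\text{where}\quad J:=\int_0^\infty\log\frac{H^P_p(r)}{|P(p)|}\,\frac{\mathrm dr}{r^{1+a}} .$$

*Proof.* Take $p=0$. In this proof $H,N,I$ refer to $P$, and all constants are universal. At any point $q$, a caloric polynomial has the expansion

$$P\big(q+(z^2,zy)\big)=\sum_\mu z^{|\mu|}\,\partial^\mu P(q)\,\frac{\mathrm{He}_\mu(y)}{\mu!},\qquad z\in\mathbb C. \tag{3.5}$$

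Thus $H_q(r)^2=\sum_\mu r^{2|\mu|}|\partial^\mu P(q)|^2/\mu!$.

For fixed $r$, draw a multi-index $\mu$ with probability $r^{2|\mu|}|\partial^\mu P(0)|^2/(\mu!\,H(r)^2)$, and let $\mathsf k=|\mu|$. Then $\mathbb E\mathsf k=N(r)=r\partial_r\log H(r)$. This number lies in $[0,n]$ and is $O(r^2)$ as $r\to0$. Hence $J$ is finite, and integration by parts gives

$$\int_0^\infty N(r)\,\frac{\mathrm dr}{r^{1+a}}=aJ. \tag{3.6}$$

Consider the random vector-valued polynomial of one complex variable

$$f(z)=\Big(z^{|\mu|}\,\partial^\mu P(\alpha z^2,\sqrt\alpha\,zY)/\sqrt{\mu!}\Big)_\mu ,$$

and let $S(r)^2$ be the mean of $|f|^2$ on the circle $|z|=r$. We have $|f(0)|=|P(0)|$ and $|f(r)|=H_{p^r}(r)$. Therefore

$$I(r)=\mathbb E\log\frac{S(r)}{H(r)}-\mathbb E\log\frac{S(r)}{|f(r)|}. \tag{3.7}$$

▷ **Lower bound for the first term.** On $|z|=r$, replacing the factors $z^{|\mu|}$ by $r^{|\mu|}$ does not change $|f|$. Applying (3.5) to each $\partial^\mu P$, and then Parseval's identity, gives $S(r)^2=\sum_{j\ge0}|Q_j|^2$, where

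$$Q_j=\Big(\frac{\alpha^{j/2}r^{|\mu|+j}}{\sqrt{\mu!}}\sum_{|\nu|=j}\partial^{\mu+\nu}P(0)\frac{\mathrm{He}_\nu(Y)}{\nu!}\Big)_\mu .$$

By orthogonality and Vandermonde's identity,

$$|Q_0|=H(r),\qquad \mathbb E|Q_j|^2=\alpha^jH(r)^2\,\mathbb E\binom{\mathsf k}j,\qquad \mathbb E[S(r)^2]=H(r')^2 .$$

If $j=1$ or $1\le j\le N$, then $\mathbb E\binom{\mathsf k}j\ge(N/j)^j$. This follows from Jensen's inequality for the convex function $\binom xj\mathbf 1_{x\ge j-1}$. Apply (3.4) to $|Q_j|^2$, which has degree at most $2j$. With probability at least $1/2$,
$$|Q_j|^2\ge\Big(\frac{\alpha N}{C_2j^3}\Big)^jH^2$$
for a universal $C_2\ge1$. Since $S^2\ge H^2+|Q_j|^2$,

$$\mathbb E\log\frac SH\ge\frac14\log\Big(1+\Big(\frac{\alpha N}{C_2j^3}\Big)^j\Big).$$

Take $j=1$ if $\alpha N\le2C_2$, and $j=\lfloor(\alpha N/2C_2)^{1/3}\rfloor$ otherwise. As $\alpha N\le n^{3/4}$, we obtain

$$\mathbb E\log\frac{S(r)}{H(r)}\ge c\min\big(\alpha N,(\alpha N)^{1/3}\big)\ge c\,n^{-3/4}N(r). \tag{3.8}$$

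▷ **Upper bound for the second term.** Fix $Y$. For a standard complex Gaussian vector $(g_i)$ and a nonzero vector $u$, the mean of $\log|\sum_ig_iu_i|$ is $\log|u|$ plus a constant. Let $\varpi$ be the mean counting measure of the zeros of the scalar polynomial $\sum_ig_if_i$. Averaging the factorisation of this polynomial gives

$$\log\frac{|f(z)|}{|f(0)|}=\int\log|1-z/\zeta|\,\varpi(\mathrm d\zeta).$$

Averaging Jensen's formula shows that the circular mean of the left-hand side is $\int\log_+(r/|\zeta|)\,\varpi(\mathrm d\zeta)$. In particular this integral is finite. It follows that

$$\int\log_+\frac r{|\zeta|}\,\varpi(\mathrm d\zeta)\le\log\frac{S(r)}{|f(0)|},\qquad \log\frac{S(r)}{|f(r)|}\le\int\log\frac{1+r/|\zeta|}{\big|1-r/|\zeta|\big|}\,\varpi(\mathrm d\zeta).$$

Uniformly in $a\le1/2$, we have
$$\int_0^\infty\log\frac{1+s}{|1-s|}\,\frac{\mathrm ds}{s^{1+a}}\le C,\qquad\text{whereas}\qquad\int_0^\infty\log_+s\,\frac{\mathrm ds}{s^{1+a}}=a^{-2}.$$
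By scaling,

$$\int_0^\infty\log_+\frac{S(r)}{|f(r)|}\frac{\mathrm dr}{r^{1+a}}\le C\int|\zeta|^{-a}\,\varpi(\mathrm d\zeta)\le Ca^2\int_0^\infty\log\frac{S(r)}{|P(0)|}\frac{\mathrm dr}{r^{1+a}} .$$

Since $\mathbb E\log S(r)\le\log H(r')$, the expectation of the right-hand side is at most $Ca^2J$.

Combining this with (3.6), (3.7) and (3.8) gives
$$\int_0^\infty I(r)\,\frac{\mathrm dr}{r^{1+a}}\ge\Big(\frac c{c_0}-C\Big)a^2J.$$
It remains to choose $c_0$ small. □

### 3.2 Proof of Theorem 2.8

Estimate (2.7) is in Lemma 3.1. For (2.8) we may assume $C_1D(p)\le n$, since otherwise its last term exceeds $\tilde T$ for suitable constants. Let $P$ be given by Lemma 3.3, and set

$$r_1=\exp(-C_3n^{3/4}),\qquad\text{so that}\qquad r_1^{-a}=e^{c_0C_3}.$$

The constant $C_3\ge1$ is chosen large, independently of $n$. In particular, $2r_1\le r_2$ and

$$\big|H^P_p(r)/H_p(r)-1\big|\le r^{1/4}\le\tfrac12,\qquad r\le2r_1. \tag{3.9}$$

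▷ **Comparison of $I^P$ with $I$.** Let $r\le r_1$, $B=H^P_{p^r}(r)$ and $B'=H_{p^r}(r)$. Identity (3.3) for $P-v$, Lemma 3.3 and (3.9) give

$$\mathbb E|B-B'|^2\le Cn^2r\,H^P_p(r')^2 .$$

The function $m(q)=\mathbb E_q|P(X_{t+r'^2})|^2$ is positive and caloric, with $m(p)=H^P_p(r')^2$ and $m(p^r)=B^2$. Up to time $t+\alpha r^2$, the remaining time is at least $r^2$. Since $N^P\le n$ at every centre,

$$|\nabla m(q)|^2\le4m(q)\,\mathbb E_q|\nabla P(X_{t+r'^2})|^2\le\frac{4n}{r^2}\,m(q)^2 .$$

Hence $\mathcal L(1/m)=|\nabla m|^2/m^3\le4n/(r^2m)$, and Itô's formula gives $\mathbb EB^{-2}\le e^{4\alpha n}H^P_p(r')^{-2}$. For $\Theta=|B-B'|/B$, the Cauchy–Schwarz inequality yields

$$\mathbb E\Theta\le Cn\,e^{2n^{3/4}}\sqrt r\le r^{1/4},$$

provided $C_3$ is large.

On $\{\Theta\le1/2\}$ we have $\log(B/B')\le2\Theta$. The complement has probability at most $2r^{1/4}$. There we use (3.2) at the point $p^r$:

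$$\log\frac B{B'}\le\log_+\frac B{\Psi(p)}+\Big|\log\frac{\Psi(p)}{\Psi(p^r)}\Big|+C_1D(p^r)\log\frac1r .$$

The right-hand side has $L^2$ norm at most $Cn\log(1/r)$. For the three terms, use respectively $\mathbb EB^2\le C\Psi(p)^2$, Itô's formula for $\log\Psi$, and Lemma 3.1. Together with (3.9) and $n\le(\log\frac1r)^{4/3}$, this gives

$$I^P_p(r)\le I_p(r)+Cr^{1/4}+Cnr^{1/8}\log\frac1r\le I_p(r)+Cr^{1/10},\qquad r\le r_1 .$$

For $r>r_1$, (3.3) and $N^P\le n$ give $I^P_p(r)\le\alpha n$. Proposition 3.4 now yields

$$a^2J\le Cn^{3/2}+\int_0^{r_1}I_p(r)\,\frac{\mathrm dr}{r^{1+a}} . \tag{3.10}$$

▷ **A pointwise bound on a negative power of $|v|$.** Let $r_*=4\,(|v(p)|/\Psi(p))^{1/n}$.

If $2r_*\le r_1$, then (3.2) and (3.9) give $H^P_p(r)\ge\frac12r^n\Psi(p)\ge2|P(p)|$ on $[r_*,2r_*]$. The integrand of $J$ is nonnegative, so $J\ge cr_*^{-a}$. If $2r_*>r_1$, then $r_*^{-a}\le C$.

In both cases $r_*^{-a}\le C(1+J)$, and (3.10) implies

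$$\Big(\frac{\Psi(p)}{|v(p)|}\Big)^{a/n}\le Cn^3+\frac{C_4}{a^2}\int_0^{r_1}I_p(r)\,\frac{\mathrm dr}{r^{1+a}} . \tag{3.11}$$

This holds, with the same constants, at every point with $t\le\tilde T$ and $C_1D\le n$.

▷ **Telescoping along the path.** Let
$$\tau=\tilde T\wedge\inf\{s\ge t:\ C_1D(X_s)>n\}.$$
Fix $r\le r_1$, and put $h=\alpha r^2$ and $G(q)=\log(H_q(r)/\Psi(q))$. Jensen's inequality gives $\mathbb E\log\Psi(q^r)\le\log\Psi(q)$, so $I_q(r)\le\mathbb EG(q^r)-G(q)$. By the Markov property,

$$\mathbb E_p\int_t^\tau I_{X_s}(r)\,\mathrm ds\le\mathbb E_p\int_t^\tau\big(G(X_{s+h})-G(X_s)\big)\mathrm ds=\mathbb E_p\int_\tau^{\tau+h}G(X_s)\,\mathrm ds-\mathbb E_p\int_t^{t+h}G(X_s)\,\mathrm ds .$$

By (3.2), $-C_1D\log(1/r)\le G\le C$. With Lemma 3.1, the right-hand side is at most $Cnr^2\log(1/r)$.

We now integrate (3.11) along the path up to $\tau$. The integrals may be exchanged. Indeed $N_q(r)\le C_{d,\omega}r^2$ uniformly in $q$, so $I_q(r)\le C_{d,\omega}r^2$ by (3.2) and (3.3), and the positive part is integrable. We obtain

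$$\mathbb E_p\int_t^\tau\Big(\frac{\Psi(X_s)}{|v(X_s)|}\Big)^{c_0n^{-7/4}}\mathrm ds\le Cn^3 .$$

Neither $\tau$ nor $C$ depends on $\omega$. Letting $\omega\downarrow0$ replaces $v$ by $w$, by monotone convergence. Markov's inequality gives the first term of (2.8), and (2.7) bounds $\mathbb P_p(\tau<\tilde T)$ by the second. The last assertion of the theorem follows with $n=1+\lfloor y^{4/11}\rfloor$. □

## 4 Conclusion

The nonlinear Initial Margin price (1.1) can be estimated without bias and at the rate of an ordinary expectation. Neither a reference delta nor a payoff-by-payoff verification of a small ball condition is needed.

The result has limits. It uses constant volatilities and the cut-off at $T-\Delta$, and it concerns the small-$\Delta$ equation rather than the anticipative equation of [ADG⁺19]. The dimension enters through $|A|$, which equals $\kappa\sqrt d$ when $A=\kappa I_d$, and we do not prove polynomial dependence on this norm. The constants are large, and we make no claim about practical running times.

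## A Technical proofs

### A.1 Proof of Lemma 2.3

For $t\le T_3$, differentiating the Gaussian kernel gives $|w_0|\le C\Psi$ and $|\nabla w_0|\le C_d\Psi$. Choose $\lambda$ so that $\eta\le1/4$. By (2.3), the map $w\mapsto w_0+\mathcal K|w|$ is a $\frac12$-contraction for the norm $\sup|w/\rho|$. This gives existence, uniqueness and $|w|\le C\Psi$.

Let $|\zeta|\le1$, and write $\delta_\zeta f=f(\cdot,\cdot+\zeta)-f$. Since $\mathcal K$ commutes with translations, $\delta_\zeta w=\delta_\zeta w_0+\mathcal K\delta_\zeta|w|$. Thus
$$\sup|\delta_\zeta w/\rho|\le2\sup|\delta_\zeta w_0/\rho|\le C_d|\zeta|,$$
and $|\nabla w|\le C_d\Psi$.

Gaussian integration by parts gives $\mathcal K|w|(p)=\int_t^{t\vee\tilde T}\mathbb E_p[A\nabla|w|(X_s)]\,\mathrm ds$. Hence $\mathcal Lw=-\mathbf 1_{t<\tilde T}A\nabla|w|$, which implies the last inequality of (2.1). The Sobolev regularity follows from the interior $L^q$ estimates for the heat operator.

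Finally, let
$$u(p)=\mathbb E_p\Big[\Phi(x+W_T-W_t)+\int_t^{t\vee\tilde T}|w(X_s)|\,\mathrm ds\Big].$$
Then $A\nabla u=w$ and $\mathcal Lu=-\mathbf 1_{t<\tilde T}|w|$. By Itô's formula, $(u,\nabla u)(X_t)$ is a square-integrable solution of (1.1), and such a solution is unique [PP90]. This proves (2.2). □

### A.2 Proof of Proposition 2.7

We use the classical reduction to a biased coin. Let $\Phi_0=\frac12\operatorname{sgn}$, and let $2\mathfrak m_0$ be its value of $\mathfrak m$. Let $\zeta$ be a random function that is constant on the intervals of a grid of mesh $h$. Its values are i.i.d. signs with mean $\theta\in\{-20\epsilon,20\epsilon\}$. Set $\Phi=\Phi_0+\zeta/2$.

As $h\to0$, the Gaussian convolutions of $\zeta-\theta$ with variances $\Delta$ and $\Delta/2$, and their derivatives, tend to zero in mean square, uniformly in $x$. Hence $\mathfrak m\to2\mathfrak m_0$ in probability. By $L^2$ stability of (1.1) on $[0,\tilde T]$, we also have $V_0(\Phi)\to V_0(\Phi_0)+\theta/2$ in probability.

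For small $h$, Chebyshev's inequality shows that the algorithm identifies the sign of $\theta$ with probability at least $0.9$. If it is stopped after ten times its worst-case expected number of evaluations, it still succeeds with probability at least $0.75$. Each evaluation reveals at most one coin, and distinguishing the two means with this probability requires $c\epsilon^{-2}$ coins. □
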